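# Which Spatial Weight Matrices Come from Mean-Variance Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial capital asset pricing model of Gao, Tu and Tsay (2025), row $j$ of the spatial weight matrix is the tangency portfolio of all assets other than $j$. Empirical work builds the matrix from geography instead. This paper asks which matrices the first construction can produce when means and covariances are unrestricted. For row-normalized symmetric proximities that satisfy an explicit nondegeneracy condition, a generating market exists if and only if every eigenvalue but the leading one is negative. Lattice contiguity weights and almost all large inverse-distance matrices cannot even be approximated, whereas weights proportional to Euclidean distance are always attained. Without symmetry, mean-variance weights with bounded row and column sums are nearly triangular. In a suitable order of the assets, the sum of squares above the diagonal grows at most logarithmically with the spread of the market weights, whatever the number of assets. This rate is sharp, and every nonnegative triangular network can be approximated up to a diffuse remainder. The same rate bounds the Jacobian term of the spatial likelihood and the concentration-weighted simultaneity bias of least squares.

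## 1 Introduction

Spatial models have become a common way to describe the dependence that remains in large panels of returns after common factors are removed. Their main input is a weight matrix $W$, whose $j$th row is the portfolio of peers of asset $j$. Fernandez (2011) and Kou, Peng and Zhong (2018) build such matrices from economic or geographic distance, and Aquaro, Bailey and Pesaran (2021) use neighborhoods of a fixed radius. Ge, Li and Linton (2023) and Gawronsky and Huang (2026) extract them from news. In all these studies, $W$ is supplied from outside the pricing theory.

Gao, Tu and Tsay (2025), henceforth GTT, derive it from the theory. They take the peer portfolio of asset $j$ to be the tangency portfolio of the other assets, and call the exposure of $j$ to it the *spatial rho*. Their spatial arbitrage pricing theory (SAPT) admits either these weights or distance-based ones. Their simulations and applications use banded, inverse-distance and fixed-radius matrices.

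In this paper, we ask whether the two constructions can agree. Is there any market whose leave-one-out tangency portfolios are the rows of a given $W$? For a single portfolio the answer is always yes, since expected returns can be chosen to make it efficient. That inverse problem is studied by Best and Grauer (1985), Levy and Roll (2010), and Bertsimas, Gupta and Paschalidis (2012). Here $N$ portfolios must be efficient at once, each in its own submarket. To our knowledge, this problem has not been considered. Counting parameters does not settle it, because a market and a symmetric proximity matrix both have about $N^2/2$ of them.

We obtain three main results. First, a nondegenerate proximity matrix comes from a market exactly when it is unable to register positive spatial autocorrelation. The obstruction is local, survives perturbation, and needs no restriction on the market. Second, among weights with bounded row and column sums, the mean-variance matrices are essentially the recursive ones. The Frobenius distances from a nonnegative weight matrix to the two classes differ by $O(\sqrt{\log N})$ when market weights lie within a polynomial factor of each other. For lattice weights, both distances have order $\sqrt N$. Third, a SAPT model with mean-variance weights has almost none of the feedback that makes spatial models simultaneous. These findings concern the economic foundation of $W$, and do not affect estimation theory that takes $W$ as given.

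Several ingredients are classical. Our starting formula is the hedging interpretation of the inverse covariance matrix in Stevens (1998). The resulting restriction resembles the "symmetric plus rank one" condition of Browning and Chiappori (1998) in demand theory. Our nondegeneracy condition uses the splits of Cunningham (1982) and the pentad of Kelley (1935), for which see Drton, Sturmfels and Sullivant (2007). Lemma 1 rests on the link between Loewner matrices and rational interpolation (Antoulas and Anderson, 1986).

Section 2 defines mean-variance weights, and Section 3 introduces the classes with which we compare them. Section 4 states the main theorems, Section 5 applies them to familiar matrices, and Section 6 closes the paper. Proofs are in the Appendix.

**Notation.** We write $\mathbf 1$ for the vector of ones, $e_j$ for the $j$th unit vector, and $D(a)$ for the diagonal matrix with diagonal $a$. For a matrix $M$, $M'$ is its transpose, $|M|$ its entrywise absolute value, $\|M\|_F$ its Frobenius norm, and $M_{IJ}$ a submatrix. Real eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For $u,v\in\mathbb R^2$, $[u,v]$ is their determinant. A *weight matrix* is an $N\times N$ matrix, $N\ge3$, with zero diagonal and unit row sums.

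## 2 Spatial CAPM and Its Weights

### 2.1 Markets

Let $m$ be the vector of expected excess returns of $N$ risky assets and $\Sigma$ their covariance matrix. A subscript $-j$ deletes asset $j$. When $\Sigma_{-j}$ is invertible, let $x_j\in\mathbb R^N$ equal zero in position $j$ and $\Sigma_{-j}^{-1}m_{-j}$ elsewhere, and put $\ell_j=\mathbf 1'x_j$.

**Definition 1.** The pair $(m,\Sigma)$ is a *market* if $m=\Sigma\theta$ for some $\theta$, every $\Sigma_{-j}$ is invertible, and every $\ell_j$ is nonzero. Its *mean-variance matrix* is the weight matrix with rows $w_j'=x_j'/\ell_j$.

The condition $m=\Sigma\theta$ says that riskless positions earn no premium. If $\Sigma$ is nonsingular, $\theta$ is the unnormalized market portfolio. Otherwise $\Sigma$ has rank $N-1$, which is the *complete market* of GTT expressed in excess returns. We allow $\theta_j$ and $\ell_j$ to have either sign. This strengthens the negative results, and both are positive in our explicit constructions. Estimated moments satisfying Definition 1 also form a market, so the results cover estimated weights as well.

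### 2.2 From Spatial Rho to Spatial Alpha

The spatial rho of GTT and the associated pricing error are

$$\rho_j=\frac{e_j'\Sigma w_j}{w_j'\Sigma w_j},\qquad \alpha_j=m_j-\rho_j\,w_j'm .$$

We call $a_j=\alpha_j/\ell_j$ the *scaled spatial alpha* of asset $j$.

**Theorem 1.** (i) *A weight matrix is generated by a nonsingular market if and only if*

$$W=h\theta'-D(a)H \tag{1}$$

*for a positive definite $H$ and vectors $a,\theta,h$ with every $h_j\neq0$. The correspondence is $H=\Sigma^{-1}$, $m=\Sigma\theta$, $h_j=1/\ell_j$ and $a_j=\alpha_j/\ell_j$.*

(ii) *In a complete market, $\alpha=0$, $W$ has rank at most two, and $I-D(\rho)W$ is singular. Such a $W$ is a limit of matrices generated by nonsingular markets.*

The identity $\alpha=0$ is Theorem 1 of GTT. Part (ii) shows that the spatial multiplier $(I-D(\rho)W)^{-1}$ does not exist in that setting, so the substance of our question lies in nonsingular markets. There, (1) is an exact answer, but it involves unknown $a,h,\theta,H$. The rest of the paper obtains criteria in terms of $W$ itself.

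## 3 Two Classes of Spatial Weights

### 3.1 Proximity Weights

A *proximity matrix* $C=(c_{jk})$ is symmetric and nonnegative with zero diagonal. If its row sums $s=C\mathbf 1$ are positive, it defines the weight matrix $W=D(s)^{-1}C$. The eigenvalues of $W$ are real and have the same signs as those of $C$. Moreover $\lambda_1(W)=1$, and

$$\lambda_2(W)=\max_{z\ne0,\ s'z=0}\ \frac{z'Cz}{z'D(s)z}.$$

This ratio is a weighted Moran statistic of the centered map $z$. Thus $\lambda_2(W)>0$ means that some map is positively autocorrelated.

The *pentad* of five indices, written here as $1,\dots,5$, is

$$\frac1{10}\sum_{\pi}\operatorname{sgn}(\pi)\,c_{\pi_1\pi_2}c_{\pi_2\pi_3}c_{\pi_3\pi_4}c_{\pi_4\pi_5}c_{\pi_5\pi_1},$$

where $\pi$ runs over all permutations of the five indices.

**Definition 2.** A proximity matrix of order at least five is *regular* if:

(a) $\operatorname{rank}C_{IJ}\ge2$ for every partition of the indices into sets $I,J$ of size at least two;

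(b) some pentad is nonzero, or $c_{ij}=c_{ik}=0<c_{jk}$ for some distinct $i,j,k$.

Condition (a) implies that any two rows of $C$ are linearly independent. Almost every proximity matrix is regular, and Section 5 verifies regularity in the standard cases.

### 3.2 Recursive Weights

We view $w_{jk}$ as a link from $j$ to $k$ of strength $|w_{jk}|$. A matrix is *recursive* if its nonzero links form no directed cycle, or equivalently if it is strictly lower triangular after relabeling. The Frobenius distance from $W$ to the recursive matrices is

$$\Delta(W)=\min_{\text{labelings}}\Big(\sum_{j<k}w_{jk}^2\Big)^{1/2}.$$

Geographic weights are far from recursive. For symmetric $W$ we have $\Delta(W)^2=\|W\|_F^2/2$, which equals $N/(2d)$ when each asset has $d$ equally weighted neighbors.

## 4 Theoretical Properties

We start with proximity weights, for which nothing is assumed about the market.

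**Theorem 2.** *Let $W=D(s)^{-1}C$ for a proximity matrix $C$.*

(i) *If $C$ is regular, $W$ is a mean-variance matrix if and only if $\lambda_2(W)<0$.*

(ii) *If $C$ is regular, $W$ is a limit of mean-variance matrices if and only if $\lambda_2(W)\le0$.*

(iii) *Suppose some principal submatrix $C_{FF}$ is regular and has at least two positive eigenvalues. Then there is an $\epsilon>0$, depending only on $W_{FF}$, such that every mean-variance matrix $\widetilde W$ satisfies*

$$\max_{j,k\in F}|\widetilde w_{jk}-w_{jk}|\ge\epsilon .$$

*The "if" parts do not need regularity. In (i), the market can be chosen with positive market weights, equal positive risk premia, and all spatial rhos in $(0,1)$.*

**Remark 1.** (i) Regular proximity weights come from a market only if every nonconstant map is negatively autocorrelated under them. Spatial weights are normally designed to detect the opposite.

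(ii) Exact zeros have an elementary obstruction. If $w_{jk}=w_{kj}=0$, then $w_j$ and $w_k$ both equal the tangency portfolio that omits $j$ and $k$. That argument says nothing about dense matrices and is defeated by any small perturbation. Theorem 2 covers both cases.

For weights without symmetry, we use the following assumptions.

**Assumption 1.** The row and column sums of $|W|$ are at most $L$.

**Assumption 2.** $W$ is generated by a nonsingular market with every $\theta_j\ne0$. The assets can be divided into at most $\nu$ size classes, with $|\theta_j|\le2|\theta_k|$ whenever $j$ and $k$ share a class.

Assumption 1 is the usual boundedness condition of spatial econometrics and is part of Assumption 2 of GTT. Necessarily $L\ge1$. In Assumption 2, one can always take

$$\nu\le1+\log_2\frac{\max_j|\theta_j|}{\min_j|\theta_j|}.$$

Hence $\nu=1$ for an equally weighted market, and $\nu=O(\log N)$ when firm sizes follow a power law. The premia and the conditioning of $\Sigma$ remain unrestricted.

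**Theorem 3.** *Under Assumptions 1 and 2, label the assets so that $|a_1|\le\dots\le|a_N|$.*

(i) *There are $g_j\ge0$ with $\sum_jg_j\le6L\nu$ such that $|w_{jk}|\le g_j+g_k$ for all $j<k$.*

(ii) *$\Delta(W)^2\le\sum_{j<k}w_{jk}^2\le12L^2\nu$.*

(iii) *For every $\epsilon>0$, one can delete at most $12L\nu/\epsilon$ assets so that the remaining links of strength greater than $\epsilon$ form no directed cycle.*

None of these bounds involves $N$. With few exceptions, strong links run from assets with a large absolute scaled alpha to assets with a small one. To support $k$ disjoint feedback loops of fixed strength, a market needs weights whose spread is exponential in $k$. Proposition 3 below shows that the orders $\nu$ in (ii) and $\nu/\epsilon$ in (iii) are attained.

The next theorem shows that there is no further restriction at this scale. Let $\mathcal M(L,\nu)$ be the set of weight matrices satisfying Assumptions 1 and 2.

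**Theorem 4.** *Let $W$ be any nonnegative weight matrix with column sums at most $L-2$. For every $\nu\geq1$,*

$$\Delta(W)-L\sqrt{12\nu}\ \le\ \inf_{\widetilde W\in\mathcal M(L,\nu)}\|W-\widetilde W\|_F\ \le\ \Delta(W)+2 .$$

*The upper bound is met by a market with equal market weights, positive premia and long-only peer portfolios.*

**Remark 2.** (i) For fixed $L$ and $\nu=o(N)$, a sequence of such networks can be approximated with squared error $o(N)$ if and only if $\Delta(W)^2=o(N)$. For symmetric weights of bounded degree, the best squared error is asymptotically half of $\|W\|_F^2$.

(ii) The markets used for the upper bound have widely different variances. Restricting the conditioning of $\Sigma$ can only shrink the attainable class.

Finally, consider the SAPT model

$$y_t=D(\rho)Wy_t+Bf_t+\varepsilon_t,\qquad S=I-D(\rho)W,$$

where $\rho$ is now a free parameter. Let $\rho_j^{LS}$ be the coefficient of $w_j'y_t$ in the population regression of $y_{j,t}$ on $w_j'y_t$ and $f_t$.

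**Assumption 3.** Every $|\rho_j|\le1$, and $R=\sum_{n\ge0}|D(\rho)W|^n$ converges with row and column sums at most $L$. The errors $\varepsilon_{j,t}$ are uncorrelated with each other and with $f_t$. Their variances $\sigma_j^2$ are positive, with ratios at most $L$.

For nonnegative weights and $\rho_j\in[0,1)$, we have $R=S^{-1}$, so the bound on $R$ is the one that GTT impose.

**Theorem 5.** *Under Assumptions 1–3,*

$$|\log\det S|\le12L^2\nu,\qquad \sum_{j=1}^N\|w_j\|_2^2\,\big|\rho_j^{LS}-\rho_j\big|\le96L^7\nu .$$

**Remark 3.** For lattice weights and a common $\rho\in(0,1)$, both quantities have order $N$. With mean-variance weights, only $O(\nu)$ assets can have both a concentrated peer portfolio and a sizable simultaneity bias. Least squares is known to be consistent in recursive systems (Strotz and Wold, 1960), and with diffuse weights and suitable regressors (Lee, 2002). Theorem 3 shows that portfolio optimization forces the weights to be a recursive part plus a remainder that is diffuse outside a few assets.

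## 5 Applications to Common Weight Matrices

### 5.1 Contiguity

**Proposition 1.** *Let $C$ be the adjacency matrix of an undirected graph without isolated vertices. Suppose $F$ is a chordless cycle of length at least five, or a chordless path of four vertices together with a common neighbor. Then Theorem 2(iii) applies to $F$.*

A band with $q\ge2$ neighbors on each side contains the second pattern on $\{i,i+1,i+q,i+q+1,i+2q\}$. Around each interior cell, a rook lattice contains the first pattern and a queen lattice the second. In these designs, every mean-variance matrix is wrong by a fixed amount in a fixed fraction of its rows, however large $N$ is.

### 5.2 Distance

**Proposition 2.** *Take $N\ge5$ distinct points, with $d_{jk}$ the Euclidean distance in the plane or the great-circle distance on the sphere.*

(i) *For almost every configuration, the matrix $c_{jk}=1/d_{jk}$, $j\neq k$, is regular.*

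(ii) *Its weight matrix has $\lambda_2(W)>0$ if two points are at distance $\delta$ and two others are at distance at least $9\delta$ from both. Such points always exist when $N\ge443$.*

(iii) *In the plane, $c_{jk}=d_{jk}$ gives a mean-variance matrix for every configuration.*

For locations in general position, two firms in one city and two firms far from it are therefore enough. No market then generates the inverse-distance weights, even in the limit.

### 5.3 Firm Size

One kind of locality is compatible with mean-variance analysis.

**Proposition 3.** *For every positive vector $\theta$, the proximities*

$$c_{jk}=\frac{2\theta_j\theta_k}{\theta_j^2+\theta_k^2}=\operatorname{sech}(\log\theta_j-\log\theta_k),\qquad j\ne k,$$

*give the mean-variance matrix of a nonsingular market with market portfolio $\theta$.*

*If $\theta$ takes each of the values $5,5^2,\dots,5^\nu$ on $n\ge2$ assets, then $W\in\mathcal M(3,\nu)$ and $\Delta(W)^2\ge\nu/16$. For $\epsilon=1/(2n)$, at least $\nu/(4\epsilon)$ assets must be deleted in Theorem 3(iii).*

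This family also explains both parts of Definition 2. For distinct sizes, (a) holds because $C_{IJ}$ is a rescaled Cauchy matrix. Yet $\lambda_2(W)>0$ when two pairs of similar firms differ greatly in size, so (b) cannot be dropped. Letting the gaps between size groups diverge gives disjoint cliques, which satisfy (b) and have $\lambda_2(W)=1$. Hence (a) cannot be dropped from Theorem 2(ii).

## 6 Conclusion

Leave-one-out tangency portfolios and geographic neighborhoods describe different kinds of dependence. The former cannot reproduce regular proximity weights that admit positive autocorrelation. Under the usual boundedness condition, they form a hierarchy ordered by scaled spatial alpha, with feedback limited by the number of size classes. Geographic weights in asset pricing therefore need a justification other than this construction. We have not given a spectral classification of non-regular proximity matrices, nor treated short-sale constraints.

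## References

Antoulas, A. C., and B. D. O. Anderson (1986): "On the scalar rational interpolation problem," *IMA Journal of Mathematical Control and Information*, 3, 61–88.

Aquaro, M., N. Bailey, and M. H. Pesaran (2021): "Estimation and inference for spatial models with heterogeneous coefficients: An application to US house prices," *Journal of Applied Econometrics*, 36, 18–44.

Bertsimas, D., V. Gupta, and I. C. Paschalidis (2012): "Inverse optimization: A new perspective on the Black-Litterman model," *Operations Research*, 60, 1389–1403.

Best, M. J., and R. R. Grauer (1985): "Capital asset pricing compatible with observed market value weights," *Journal of Finance*, 40, 85–103.

Browning, M., and P.-A. Chiappori (1998): "Efficient intra-household allocations: A general characterization and empirical tests," *Econometrica*, 66, 1241–1278.

Cunningham, W. H. (1982): "Decomposition of directed graphs," *SIAM Journal on Algebraic and Discrete Methods*, 3, 214–228.

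Drton, M., B. Sturmfels, and S. Sullivant (2007): "Algebraic factor analysis: Tetrads, pentads and beyond," *Probability Theory and Related Fields*, 138, 463–493.

Fernandez, V. (2011): "Spatial linkages in international financial markets," *Quantitative Finance*, 11, 237–245.

Gao, Z., S. Tu, and R. Tsay (2025): "High-dimensional spatial arbitrage pricing theory with heterogeneous interactions," arXiv:2511.01271.

Gawronsky, M., and C.-S. Huang (2026): "Who are a firm's economic peers? Mapping a latent information field with language models," arXiv:2608.29669.

Ge, S., S. Li, and O. Linton (2023): "News-implied linkages and local dependency in the equity market," *Journal of Econometrics*, 235, 779–815.

Kelley, T. L. (1935): *Essential Traits of Mental Life*, Harvard University Press.

Kou, S., X. Peng, and H. Zhong (2018): "Asset pricing with spatial interaction," *Management Science*, 64, 2083–2101.

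Lee, L.-F. (2002): "Consistency and efficiency of least squares estimation for mixed regressive, spatial autoregressive models," *Econometric Theory*, 18, 252–277.

Levy, M., and R. Roll (2010): "The market portfolio may be mean/variance efficient after all," *Review of Financial Studies*, 23, 2464–2491.

Schoenberg, I. J. (1937): "On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space," *Annals of Mathematics*, 38, 787–793.

Stevens, G. V. G. (1998): "On the inverse of the covariance matrix in portfolio analysis," *Journal of Finance*, 53, 1821–1827.

Strotz, R. H., and H. O. A. Wold (1960): "Recursive vs. nonrecursive systems: An attempt at synthesis," *Econometrica*, 28, 417–427.

## Appendix: Proofs

**Proof of Theorem 1.** The vector $\Sigma x_j$ agrees with $m$ outside position $j$, and $x_j$ vanishes in that position. Hence $x_j'm=x_j'\Sigma x_j>0$ and $\rho_jw_j'm=e_j'\Sigma x_j$. It follows that

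$$\Sigma x_j=m-\alpha_je_j. \tag{A.1}$$

(i) Multiplying by $H=\Sigma^{-1}$ and reading off coordinate $j$ gives

$$x_j=\theta-\alpha_jHe_j,\qquad \alpha_j=\theta_j/H_{jj}. \tag{A.2}$$

Division by $\ell_j$ yields (1). Conversely, given (1), set $\Sigma=H^{-1}$ and $m=\Sigma\theta$. Then $\Sigma w_j=h_jm-a_je_j$ and $w_{jj}=0$. Thus $x_j=w_j/h_j$, $\ell_j=1/h_j$ and $\alpha_j=a_j\ell_j$.

(ii) Let $\zeta$ span the kernel of $\Sigma$. Every $\zeta_j$ is nonzero because $\Sigma_{-j}$ is invertible. Multiplying (A.1) by $\zeta'$ gives $\alpha_j=0$. This says that $(I-D(\rho)W)m=0$, and $m\ne0$ because $x_j\neq0$. Also $\Sigma(x_j-\theta)=0$, so every $w_j$ lies in the span of $\theta$ and $\zeta$. Finally, the weights of $(m,\Sigma+\delta I)$ converge to $W$ as $\delta\downarrow0$. $\square$

**Lemma 1.** *Let $C$ be a proximity matrix with no zero row. Suppose that*

$$[u_j,u_k]\,c_{jk}=[v_j,v_k]\qquad\text{for all }j,k, \tag{A.3}$$

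*where $u_j,v_j\in\mathbb R^2$ and the $u_j$ are pairwise linearly independent. Then Definition 2(b) fails.*

**Proof.** Each $v_i$ is nonzero because row $i$ is nonzero. If $c_{ij}=c_{ik}=0$, then $v_j$ and $v_k$ are multiples of $v_i$, so $c_{jk}=0$. It remains to show that the pentad of any five indices, say $1,\dots,5$, vanishes.

Rotate the $u_j$ so that their first coordinates are nonzero, and divide $u_j$ and $v_j$ by that coordinate. Then $u_j=(1,t_j)$ with distinct $t_j$, and $c_{jk}=[v_j,v_k]/(t_k-t_j)$. For fixed $t$, the pentad is a polynomial in $v_1,\dots,v_5$. It therefore suffices to treat a dense set of these vectors.

A polynomial map $\phi:\mathbb R\to\mathbb R^2$ of degree at most two has six coefficients. So some $\phi\ne0$ satisfies the five equations $[\phi(t_j),v_j]=0$.

Suppose $\phi(t_5)=0$. Then $\phi(t)=(t-t_5)\psi(t)$, where $\psi\ne0$ is affine and $[\psi(t_j),v_j]=0$ for $j\le4$. The determinant of this $4\times4$ system in the coefficients of $\psi$ must vanish. That determinant is a nonzero polynomial in $v$, since $v_1=v_2=(1,0)$ and $v_3=v_4=(0,1)$ force $\psi=0$. The same argument applies to each index.

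On a dense set, therefore, all $\phi(t_j)\neq0$ and $v_j=\beta_j\phi(t_j)$ for scalars $\beta_j$. Then

$$c_{jk}=\beta_j\beta_k\,b(t_j,t_k),\qquad b(t,t')=\frac{[\phi(t),\phi(t')]}{t'-t},$$

where $b$ is a symmetric polynomial of degree at most one in each variable. The pentad of $C$ is $\prod_j\beta_j^2$ times the pentad of $(b(t_j,t_k))$. With $b$ held fixed, the latter is an alternating polynomial in $t_1,\dots,t_5$ of degree at most two in each variable. It is divisible by $\prod_{j<k}(t_k-t_j)$, which has degree four in each variable. Hence it is zero. $\square$

**Lemma 2.** *Let $\mathcal K_n$ be the set of $n\times n$ matrices $h\theta'-D(a)H$ with $H$ positive definite and $a,h,\theta$ arbitrary. A regular proximity matrix $C$ in the closure of $\mathcal K_n$ has exactly one positive eigenvalue. If $C\in\mathcal K_n$, it is also nonsingular.*

**Proof.** Take $C^{(r)}=h\theta'-D(a)H\to C$, with the dependence of the parameters on $r$ suppressed. If $C\in\mathcal K_n$, take a constant sequence.

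*Step 1: normalization.* For large $r$, any two rows of $C^{(r)}$ are independent, so at most one $a_j$ is zero. Rescale $a$ and $H$ by reciprocal positive factors so that the second smallest $|a_j|$ is 1. Put

$$q_j=1/\max(1,|a_j|),\qquad p_j=a_jq_j,\qquad u_j=(q_j,p_j).$$

Then $q_j\ge0$ and $\max(q_j,|p_j|)=1$. At least two indices have $q_j=1$, and at least $n-1$ have $|p_j|=1$. Moreover,

$$D(q)C^{(r)}D(p)=D(q)h\,(D(p)\theta)'-D(p)HD(p). \tag{A.4}$$

Choose a unit vector $\xi$ whose span contains $D(p)\theta$. On $\xi^\perp$, the bilinear form (A.4) is symmetric and negative semidefinite.

Pass to a subsequence along which $p,q,\xi$ converge, and use the same letters for the limits. The listed properties of $u_j$ persist. The form $M=D(q)CD(p)$ is symmetric and negative semidefinite on $\xi^\perp$. Consequently $M-M'=\eta\xi'-\xi\eta'$ with $\eta=(M-M')\xi$. Entry by entry, this is (A.3) with $v_j=(\eta_j,\xi_j)$.

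*Step 2: all $u_j$ but at most one coincide.* Group the indices according to the line spanned by $u_j$. By Lemma 1 and Definition 2(b), some group $I$ has at least two members. By (A.3), the $v_j$ with $j\in I$ also lie on one line. Write $u_j=\mu_ju_0$ and $v_j=\beta_jv_0$ for $j\in I$. Then

$$c_{jk}=\frac{\beta_j}{\mu_j}\cdot\frac{[v_0,v_k]}{[u_0,u_k]}\qquad(j\in I,\ k\notin I).$$

This block has rank at most one, so Definition 2(a) gives $|I|\ge n-1$. Thus $I$ contains an index with $q_j=1\ge|p_j|$ and an index with $|p_j|=1\ge q_j$. It follows that $u_j=(1,\tau)$ for all $j\in I$, with a common $\tau\in\{1,-1\}$.

*Step 3: signs of the eigenvalues.* If $|I|=n$, then $\tau C=M$ is negative semidefinite on $\xi^\perp$.

Otherwise, let $I=\{2,\dots,n\}$ and $c=Ce_1$. Then

$$M-M'=[u_1,u_2]\,(e_1c'-ce_1')\ne0 .$$

Comparing column spaces shows that $\xi$ lies in the span of $e_1$ and $c$. Hence $E=\{y:y_1=0,\ c'y=0\}$ is contained in $\xi^\perp$, and $\tau y'Cy=y'My\le0$ on $E$. Since $c_{11}=0$, each $z\in c^\perp$ can be written as $z_1e_1+y$ with $y\in E$, and then $z'Cz=y'Cy$. So $\tau C$ is negative semidefinite on $c^\perp$.

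In both cases $\tau C$ has at most one positive eigenvalue. It has exactly one, being nonzero with zero trace. This proves the first claim when $\tau=1$. When $\tau=-1$, $C$ has a single negative eigenvalue, whose modulus is the sum of the positive ones. By the Perron–Frobenius theorem, that modulus is at most $\lambda_1(C)$. Again there is exactly one positive eigenvalue.

*Step 4: nonsingularity.* Suppose $C\in\mathcal K_n$. By (A.4), $z'Mz<0$ whenever $z\in\xi^\perp$ and $D(p)z\ne0$. If $|I|=n$, then $\tau C$ has $n-1$ negative eigenvalues and one positive eigenvalue. If $|I|=n-1$, then $\tau C$ is negative definite on $E$. In that case $Cz=0$ gives $c'z=0$ and $y'Cy=0$, so $y=0$. Then $z_1c=0$, and so $z=0$. $\square$

**Proof of Theorem 2.** The set $\mathcal K_n$ is invariant under rescaling of rows, and principal submatrices of its members have the same form. By Theorem 1, every $n\times n$ principal submatrix of a mean-variance matrix lies in the closure of $\mathcal K_n$. Lemma 2 now gives necessity in (ii). It also gives (iii), with $\epsilon$ the distance from $W_{FF}$ to $\mathcal K_{|F|}$ in the entrywise maximum norm.

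For necessity in (i), we first exclude complete markets. A regular $C$ of rank at most two would have the form $c_{jk}=z_j'Az_k$, with $A\neq0$ symmetric of order two and the $z_j$ pairwise independent. The zero diagonal would give $A$ at least five null directions, which is impossible. So the market is nonsingular and $C\in\mathcal K_N$. By Lemma 2, $\lambda_2(W)<0$.

For sufficiency, let $\bar s=\mathbf 1's$, choose $\gamma>1/\bar s$, and put $H=\gamma ss'-C$. The matrix $D(s)^{-1}H=\gamma\mathbf 1s'-W$ has eigenvalues

$$\gamma\bar s-1,\ -\lambda_2(W),\ \dots,\ -\lambda_N(W).$$

If $\lambda_2(W)<0$, then $H$ is positive definite, and (1) holds with $h=\gamma\mathbf 1$, $\theta=s$ and $a_j=1/s_j$. Since $H\mathbf 1=(\gamma\bar s-1)s$, the premia are $m=\mathbf 1/(\gamma\bar s-1)$. From $\alpha_j=1/(\gamma s_j)$ we get

$$\rho_j=1-\frac{\gamma\bar s-1}{\gamma s_j},$$

which lies in $(0,1)$ when $\gamma$ is close to $1/\bar s$.

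If $\lambda_2(W)=0$, use the inverse covariance matrix $H+\delta I$ and $\theta=s$. By (A.2), $x_j\to Ce_j/(\gamma s_j)$ as $\delta\downarrow0$, so the weights converge to $W$. $\square$

**Proof of Theorem 3.** By (A.2), every $a_j$ is nonzero and $h_j=a_jH_{jj}/\theta_j$. Put $z_j=H^{1/2}e_j/\theta_j$. Then (1) becomes

$$w_{jk}=a_j\theta_j\theta_kA_{jk},\qquad A_{jk}=z_j'(z_j-z_k).$$

For any indices $j,k,o$, expansion gives

$$A_{jk}=A_{jo}+A_{ok}-(z_j-z_o)'(z_k-z_o),\qquad \|z_j-z_o\|_2^2=A_{jo}+A_{oj}.$$

Bounding the inner product by half the sum of the squared norms, we obtain

$$|A_{jk}|\le\tfrac32\big(|A_{jo}|+|A_{oj}|+|A_{ko}|+|A_{ok}|\big). \tag{A.5}$$

Let $O$ consist of the asset with the highest label in each size class, so that $|O|\le\nu$. Fix $j<k$. Choose $o\in O$ from the class of whichever of $j,k$ has the larger $|\theta|$. Then

$$|a_j|\le\min(|a_k|,|a_o|),\qquad \max(|\theta_j|,|\theta_k|)\le2|\theta_o| .$$

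Hence $|a_j\theta_j\theta_k|$ is at most twice each of $|a_j\theta_j\theta_o|$, $|a_o\theta_o\theta_j|$, $|a_k\theta_k\theta_o|$ and $|a_o\theta_o\theta_k|$. Multiplying (A.5) by $|a_j\theta_j\theta_k|$ gives

$$|w_{jk}|\le3\big(|w_{jo}|+|w_{oj}|+|w_{ko}|+|w_{ok}|\big).$$

Part (i) follows with $g_j=3\sum_{o\in O}(|w_{jo}|+|w_{oj}|)$.

As a consequence, every nonnegative matrix $M$ with row and column sums at most $K$ satisfies

$$\sum_{j<k}|w_{jk}|\,M_{kj}\le2K\sum_jg_j\le12KL\nu. \tag{A.6}$$

Taking $M=|W|'$ proves (ii). For (iii), delete the assets with $g_j>\epsilon/2$, of which there are at most $12L\nu/\epsilon$. Every remaining link stronger than $\epsilon$ goes from a higher label to a lower one. $\square$

**Proof of Theorem 4.** The lower bound follows from Theorem 3(ii) and the inequality $\Delta(W)\le\Delta(\widetilde W)+\|W-\widetilde W\|_F$.

For the upper bound, choose a labeling that attains $\Delta(W)$. Fix $\tau\in(0,1)$, and let $V$ be $\tau$ times the strictly lower triangular part of $W$. Denote its rows by $v_j'$ and its row sums by $t_j<1$. For $\delta>0$, put

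$$b_j=e_j-\frac{N-1}{1-t_j}\,v_j,\qquad H=\sum_{i=1}^N\delta^ib_ib_i',\qquad\theta=\mathbf 1 .$$

The matrix with rows $b_j'$ is unit lower triangular with nonpositive off-diagonal entries, so its inverse is nonnegative. Thus $H$ is positive definite, $H^{-1}$ is entrywise nonnegative, and $m=H^{-1}\mathbf 1$ is positive.

The $j$th coordinate of $b_i$ is zero for $i<j$ and one for $i=j$. Hence $\delta^{-j}He_j\to b_j$ as $\delta\downarrow0$, and (A.2) gives $x_j\to\mathbf 1-b_j$. The entries of this limit sum to $(N-1)/(1-t_j)$. Therefore

$$\widetilde W\longrightarrow V+\frac1{N-1}D(\mathbf 1-t)(\mathbf 1\mathbf 1'-I).$$

The limit has positive off-diagonal entries and column sums at most $L-1$. So for small $\delta$, $\widetilde W$ is nonnegative and belongs to $\mathcal M(L,1)$. The distance from the limit to $W$ is at most

$$\Delta(W)+(1-\tau)\|W\|_F+\sqrt{N/(N-1)},$$

which is less than $\Delta(W)+2$ when $\tau$ is close to one. $\square$

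**Proof of Theorem 5.** Use the labeling of Theorem 3. Let $U$ be the strictly upper triangular part of $|W|$, and put $D=|D(\rho)|$ and $Q=D|W|$. Because $W$ has zero diagonal, every closed walk with nonzero weight has a step from a lower label to a higher one. Summing over the position of such a step gives $\operatorname{tr}Q^n\le n\operatorname{tr}(UQ^{n-1})$. The spectral radius of $Q$ is below one, so (A.6) yields

$$|\log\det S|\le\sum_{n\ge1}\frac{\operatorname{tr}Q^n}{n}\le\operatorname{tr}(UR)\le12L^2\nu .$$

Next let $G=WS^{-1}$, so that $|G|\le|W|R$ entrywise. Put $\widetilde R=\sum_{n\ge0}(|W|D)^n=I+|W|RD$. Splitting each closed walk at an upward step gives

$$\sum_j|G_{jj}|\le\operatorname{tr}(|W|R)\le\operatorname{tr}(\widetilde RUR)=\operatorname{tr}(UR\widetilde R).$$

The row and column sums of $R\widetilde R$ are at most $L(1+L^2)\le2L^3$. By (A.6), $\sum_j|G_{jj}|\le24L^4\nu$.

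The residual of $w_j'y_t$ after projection on $f_t$ is $e_j'G\varepsilon_t$. Hence

$$\rho_j^{LS}-\rho_j=\frac{\sigma_j^2G_{jj}}{\sum_k\sigma_k^2G_{jk}^2}.$$

We have $w_j'=e_j'GS$, and the operator norm of $S$ is at most $1+L\le2L$. So $\|w_j\|_2^2\le4L^2\sum_kG_{jk}^2$, which gives $\|w_j\|_2^2\,|\rho_j^{LS}-\rho_j|\le4L^3|G_{jj}|$. Summing over $j$ proves the second bound. $\square$

**Proof of Proposition 1.** Both patterns contain a chordless path $1,2,3,4$. It satisfies $c_{13}=c_{14}=0<c_{34}$, which is Definition 2(b). The path has two positive eigenvalues, so $C_{FF}$ has at least two by interlacing.

Now consider Definition 2(a). A zero-one block has rank one only if its edges form a complete bipartite graph. At least two edges cross any partition of a cycle. In a cycle of length at least five, the only complete bipartite subgraph with two or more edges is a pair of adjacent edges. Such a pair cuts off a single vertex, so (a) holds.

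In the five-vertex pattern, one side of the partition is a pair. For each of the ten pairs, the two vertices have different nonempty neighborhoods among the other three. The block therefore has rank two. $\square$

**Proof of Proposition 2.** (i) Configurations without coincident or antipodal points form a connected analytic manifold, since the excluded sets have codimension two. The minors and pentads of $C$ are analytic on it, so each vanishes either identically or only on a null set. The minor $c_{13}c_{24}-c_{14}c_{23}$ diverges as point 1 approaches point 3. For five points with spacing $\delta$ along a line or a short arc of a great circle, the pentad equals $1/(36\delta^5)$. Hence (a) and (b) hold almost everywhere.

(ii) Let $d_{12}=\delta$, and let 3 and 4 be the distant points. Put $X=\sqrt{c_{12}c_{34}}$, $Y=\sqrt{c_{13}c_{24}}$ and $Z=\sqrt{c_{14}c_{23}}$. The triangle inequality gives

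$$\frac{Y^2}{X^2}\le\frac{\delta\,(d_{13}+\delta+d_{24})}{d_{13}d_{24}}\le\frac{19}{81}<\frac14,$$

and the same bound holds for $Z$. So $X>Y+Z$. The determinant of the $4\times4$ principal submatrix is then

$$(X+Y+Z)(X-Y-Z)(X+Y-Z)(X-Y+Z)>0 .$$

Its trace is zero, so it has two positive eigenvalues. Interlacing gives $\lambda_2(W)>0$.

Now let points 1 and 2 be a closest pair. Open discs of radius $\delta/2$ around the points are disjoint. In the plane and on the sphere, multiplying a radius by 21 multiplies the area by at most 441. So at most 441 points lie within $10\delta$ of point 1, and every other point is more than $9\delta$ from both 1 and 2.

(iii) The distance matrix of $N$ distinct Euclidean points has one positive and $N-1$ negative eigenvalues (Schoenberg, 1937). The sufficiency part of Theorem 2(i) applies. $\square$

**Proof of Proposition 3.** Put $H_{jj}=\theta_j^4$ and $H_{jk}=\theta_j^3\theta_k^3/(\theta_j^2+\theta_k^2)$ for $j\ne k$. This is the Gram matrix of the functions $\theta_j^3e^{-\theta_j^2t}$ in $L^2(0,\infty)$, plus a diagonal matrix with entries $\theta_j^4/2$. It is therefore positive definite. By (A.2), for $k\ne j$ the $k$th entry of $x_j$ is

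$$\theta_k-\frac{\theta_k^3}{\theta_j^2+\theta_k^2}=\frac{\theta_j}{2}\,c_{jk},$$

which proves the first claim.

In the grouped design, $c_{jk}=1$ within a group, and $c_{jk}\le2\cdot5^{-d}$ for groups $d$ steps apart. Hence $n-1\le s_j\le2n-1$. By the symmetry of $C$, the column sums of $W$ are at most $(2n-1)/(n-1)\le3$, so $W\in\mathcal M(3,\nu)$.

Within a group, all links exceed $\epsilon=1/(2n)$ in both directions. Every labeling therefore gives

$$\sum_{j<k}w_{jk}^2\ge\nu\binom n2\epsilon^2\ge\frac{\nu}{16}.$$

Removing all cycles of such links requires deleting $n-1$ assets from each group, and $\nu(n-1)\ge\nu/(4\epsilon)$. $\square$
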